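# Quantifying the Structural Power of Logic Programs: How Much Treewidth Do Small Cycles Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Answer Set Programming (ASP), the order in which atoms are derived can carry information. Hecher (2023) used this to translate formulas of treewidth $k$ into normal programs of treewidth $O(k/\log k)$. His translation takes time exponential in $k$, and his bound on its strongly connected components (SCCs) is exponential as well. Given a tree decomposition of large width $k$, we reach treewidth $(1+o(1))\,k/\log k$ in polynomial time, with SCCs of at most $k/\log^3k$ atoms and one answer set per model.

For every fixed SCC size $\ell$, we also determine the best asymptotic ratio between output and input width. It is $1/\log\beta_\ell$ for path decompositions and $1/\log\gamma_\ell$ for tree decompositions. Here $\beta_\ell^{\,\ell}$ counts the chains of subsets of an $\ell$-element set, and $\gamma_\ell<\beta_\ell$ is given by an entropy maximum. Among model-preserving translations, these ratios and the leading constant $1$ are optimal without any complexity assumption.

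Under the Strong Exponential Time Hypothesis, $\beta_\ell$ is the optimal base for deciding consistency on a given decomposition. Under the Exponential Time Hypothesis, SCCs of size $w^\delta$, for any fixed $\delta>0$, already exclude time $2^{o(w\log w)}\cdot\mathrm{poly}$ at treewidth $w$.

## 1 Introduction

Answer Set Programming (ASP) describes the solutions of a problem as the answer sets of a logic program (Gelfond and Lifschitz 1991). It differs from propositional satisfiability (SAT) in that every true atom needs a non-circular derivation. The usual translation of SAT makes no use of this requirement.

**Example 1 (Standard Encoding).** For each variable $x$ of a formula, take the rules $x\leftarrow\neg\hat x$ and $\hat x\leftarrow\neg x$. For each clause, add a constraint forbidding that all its literals are false. The program has no positive cycles. Adding $\hat x$ next to $x$ turns a tree decomposition of width $k$ into one of width at most $2k+1$.

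Both SAT and the consistency of normal programs are NP-complete, but treewidth tells them apart. At treewidth $w$, SAT takes time $2^{O(w)}\cdot\mathrm{poly}$. Normal programs take time $2^{O(w\log w)}\cdot\mathrm{poly}$ (Fichte and Hecher 2019), which is optimal under the Exponential Time Hypothesis (ETH) (Hecher 2022). If the strongly connected components (SCCs) of the dependency graph have at most $\ell\ge2$ atoms, time $2^{O(w\log\ell)}\cdot\mathrm{poly}$ suffices (Fandinno and Hecher 2021).

Hecher (2023) turned this gap into a reduction from SAT that lowers treewidth from $k$ to $w=O(k/\log k)$. He showed that this order of magnitude is optimal under ETH. His reduction has rules for every ordering that represents an assignment of a bag, so its output has at least $2^k$ rules. Its SCCs are bounded by $2^{O(w\log w)}$, and he did not expect the resulting hardness statement to admit a significant strengthening. Three questions remain.

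- Can treewidth be decreased in polynomial time, and what is the best leading constant?
- Exactly how much width can be saved with SCCs of a given size?
- How large must SCCs be for hardness, and what is the optimal running time for each size?

**Contributions.** We answer these questions with a reduction that stores the contents of a bag in many small SCCs. It takes a formula together with a decomposition of width $k$, runs in polynomial time, and preserves models bijectively.

- For large $k$, we reach treewidth $(1+o(1))\,k/\log k$ with SCCs of at most $k/\log^3k$ atoms (Corollary 1). The SCCs are thus smaller than the width bound.
- For fixed SCC size $\ell$ and fixed $\varepsilon>0$, we reach width $(1+\varepsilon)k/\log\gamma_\ell+O(1)$. On path decompositions we reach $(1+\varepsilon)k/\log\beta_\ell+O(1)$ (Theorem 1). The first values are
$$\beta_1=3,\quad\beta_2=\sqrt{11},\quad\beta_3=\sqrt[3]{51},\qquad\gamma_1=1+3\cdot2^{-2/3}\approx2.8899 .$$
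No model-preserving translation improves any of the three leading constants, whatever its running time (Theorem 2).
- Under ETH, the known lower bounds for consistency and projected counting persist when the SCC size drops from $2^{O(w\log w)}$ to $w^\delta$, for any fixed $\delta>0$ (Theorem 3). Under the Strong ETH (SETH), the optimal base for consistency with SCC size $\ell$ on a given decomposition is $\beta_\ell$ (Theorem 4 and Proposition 2).

**Related Work.** Representing assignments by derivation orders is the idea of Hecher (2023), which is the closest earlier work. Encodings by permutations, and the grouping of variables to obtain exact bases, go back to Lokshtanov, Marx, and Saurabh (2018a; 2018b). Byun and Matsubayashi (2026) use several permutations side by side to obtain the SETH-optimal constant for directed disjoint paths. The reduction from that problem to ASP (Hecher 2022) loses a constant factor in the width and does not bound the SCCs. Reductions that preserve width up to lower-order terms were developed by Iwata and Yoshida (2015) and Lampis (2025). Hecher and Kiesel (2024) study the structural hardness of disjunctive programs.

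Mengel and Wallon (2020) bound the width of CNF encodings by communication complexity, and they split bags into color classes to construct encodings. We adapt both methods. To handle branching nodes optimally, we use a theorem of Strassen (1991) based on the method of Coppersmith and Winograd (1990).

## 2 Preliminaries

Logarithms are binary, $H$ denotes Shannon entropy, and $[n]=\{1,\dots,n\}$. We write $\mathrm{poly}$ for a polynomial in the input size. Formulas are in conjunctive normal form.

**Tree Decompositions (TDs).** A TD of a graph consists of a tree $T$ and a *bag* $\chi(t)$ of vertices for each node $t$. Every edge lies in some bag, and the nodes whose bags contain a given vertex form a nonempty subtree. Consequently, every clique lies in some bag. The *width* is the largest bag size minus one. If $T$ is a path, we have a *path decomposition*. Treewidth and pathwidth are the respective minimum widths.

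**Answer Set Programming (ASP).** A *normal program* $\Pi$ is a finite set of rules
$$a\leftarrow a_1,\dots,a_m,\neg a_{m+1},\dots,\neg a_n$$
over distinct atoms. The head $a$ may be missing, in which case the rule is a *constraint*. The positive body of a rule $r$ is $B_r^+=\{a_1,\dots,a_m\}$, and $\mathrm{at}(\cdot)$ denotes the atoms of a rule or program. All programs in this paper are normal.

A set $M$ of atoms is a *model* if every rule whose body is true in $M$ has a head in $M$. A *derivation* of $M$ is a linear order on $M$ together with a *proving rule* for each $a\in M$. This rule has head $a$, its body is true in $M$, and its positive body precedes $a$. The *answer sets* are the models that have a derivation (see Lin and Zhao 2003). *Consistency* asks whether an answer set exists. If negation occurs only in constraints, there is at most one.

To *fix* some atoms to truth values, we delete the rules with a false body literal on these atoms and erase their remaining body literals. We use the splitting theorem (Lifschitz and Turner 1994) in the following form. Suppose that $\mathrm{at}(\Pi_1)\subseteq U$ and that no head of $\Pi_2$ lies in $U$. Then $M$ is an answer set of $\Pi_1\cup\Pi_2$ if and only if $M\cap U$ is an answer set of $\Pi_1$ and $M\setminus U$ is an answer set of $\Pi_2$ with $U$ fixed according to $M$.

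A program $\Pi$ *encodes* a formula $F$ if $\mathrm{var}(F)\subseteq\mathrm{at}(\Pi)$ and $M\mapsto M\cap\mathrm{var}(F)$ maps the answer sets of $\Pi$ onto the models of $F$. This is what we mean by model-preserving. The encoding is *faithful* if this map is a bijection.

**Primal Graph and Tightness.** The *primal graph* of a program joins atoms that share a rule. That of a formula joins variables that share a clause. Decompositions and widths always refer to these graphs.

The *dependency graph* has vertex set $\mathrm{at}(\Pi)$ and an arc from each atom of $B_r^+$ to the head of $r$. The *SCC size* of $\Pi$ is the largest number of atoms in an SCC of this graph. The *tightness width* of a TD is the largest number of atoms that a bag shares with one SCC (Fandinno and Hecher 2021). It never exceeds the SCC size.

**Hypotheses.** ETH implies that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$ (Impagliazzo, Paturi, and Zane 2001). The *pw-SETH* states that for no $\varepsilon>0$ can 3-SAT be solved in time $(2-\varepsilon)^k\cdot\mathrm{poly}$, given a path decomposition of width $k$. It follows from SETH (Lampis 2025).

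**Induced Matchings.** Let $\Phi\subseteq I_0\times\dots\times I_{d-1}$ with all $I_j$ finite. A set $D\subseteq\Phi$ is an *induced matching* if, for $x^0,\dots,x^{d-1}\in D$, the mixed tuple $(x^0_0,\dots,x^{d-1}_{d-1})$ lies in $\Phi$ only when $x^0=\dots=x^{d-1}$. We regard the power $\Phi^g$ as a subset of $I_0^g\times\dots\times I_{d-1}^g$.

**Proposition 1** (Strassen 1991, Lemma 5.1; see also Arunachalam, Vrana, and Zuiddam 2019, Section 1.4.3). *Let $\Phi\subseteq I_0\times I_1\times I_2$. Suppose that injective maps $\alpha_j:I_j\to\mathbb Z$ satisfy $\alpha_0(x_0)+\alpha_1(x_1)+\alpha_2(x_2)=0$ for all $x\in\Phi$. For every probability distribution on $\Phi$ with marginals $P_0,P_1,P_2$, the set $\Phi^g$ has an induced matching of size at least $2^{g\min_jH(P_j)-o(g)}$.*

## 3 Compressing Treewidth of SAT via Small SCCs

A bag of a TD splits a program into parts, which we call *parties*. There are two parties on a path and three at a branching node. A party can tell which shared atoms are true, which of them it derives itself, and how its derivations interleave with those of the others. We begin by counting this information.

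A *chain* $C$ over a set $S$ is a sequence $X_0\subsetneq\dots\subsetneq X_r\subseteq S$ with $r\ge0$. Its *top* is $X_r$. Its *layers* are $L_i=X_i\setminus X_{i-1}$, where $X_{-1}=\emptyset$, so only $L_0$ can be empty. Atoms in even layers are called *own*, and atoms in odd layers are called *foreign*.

A chain is determined by its own atoms, its foreign atoms, and the order within each pair of an own and a foreign atom. Indeed, $L_0$ consists of the own atoms that precede all foreign ones, $L_1$ of the foreign atoms that precede all remaining own ones, and so on.

**Definition 1.** A *$d$-schedule* over $S$ is a possibly empty sequence of distinct atoms of $S$, each with an *owner* in $\{0,\dots,d-1\}$. Cut the sequence into maximal runs of atoms owned by $j$ and of atoms not owned by $j$. Prepend an empty run unless the sequence starts with an atom owned by $j$. The chain with these runs as layers is the *view* of party $j$.

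Let $N_s$ be the number of chains over $s$ atoms. Let $\eta_s$ be the maximum, over all distributions on 3-schedules over $s$ atoms, of the average entropy of the three views. We set
$$\beta_\ell=N_\ell^{1/\ell},\qquad\gamma_\ell=\max_{1\le s\le\ell}2^{\eta_s/s}.$$

**Example 2.** Let $a_1,a_2,a_3,a_4$ have owners $0,2,1,0$. The view of party 0 has layers $\{a_1\},\{a_2,a_3\},\{a_4\}$. The view of party 1 has layers $\emptyset,\{a_1,a_2\},\{a_3\},\{a_4\}$.

The first values of $N_s$ are $3,11,51,299$. Appendix B proves the following estimates.

**Observation 1.** *The sequence $\beta_\ell$ is nondecreasing, and $\ell/e\le\beta_\ell\le\ell+2$. Moreover, $\beta_\ell^{2/3}\le\gamma_\ell<\beta_\ell$ and $\gamma_1=1+3\cdot2^{-2/3}$.*

### 3.1 Storing Bags in Registers

The reduction uses one kind of gadget. It forces several parties to agree on $b$ bits while they share only $m$ atoms.

**Definition 2.** A *register* with $d$ ports, $b\ge1$ bits and $m$ cells consists of a set $S$ of $m$ atoms, the *cells*, and programs $Q_0,\dots,Q_{d-1}$, the *ports*. Besides cells, each port has $b$ private *input atoms* and some private *work atoms*. We require two properties.

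1. Inputs occur in no head. The rules whose head is a work atom contain no cell, negate only inputs, and have an acyclic dependency graph.

   Hence an input value $v\in\{0,1\}^b$ determines the work atoms. Fixing inputs and work atoms in the other rules of $Q_j$ leaves a program $Q_j(v)$ over $S$.

2. The program $\bigcup_jQ_j(v_j)$ has exactly one answer set if $v_0=\dots=v_{d-1}$, and none otherwise.

The SCC size of the register is that of $\bigcup_jQ_j$. The register has *workspace* $u$ if, for each port, we are given a path decomposition of the primal graph induced on its work atoms with at most $u$ atoms per bag.

**Example 3.** Two ports require the cells $x,y$ to be true. For value 0, port 0 contributes $x\leftarrow$ and port 1 contributes $y\leftarrow x$. For value 1, they contribute $x\leftarrow y$ and $y\leftarrow$. Equal values are accepted. One mismatch gives the unfounded cycle $x\leftarrow y,\ y\leftarrow x$, but the other gives two facts and goes unnoticed. A second pair of cells, with the two values exchanged, detects it. We obtain a register with one bit, four cells and SCC size two.

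**Preparing the Decomposition.** Let $(T,\chi)$ be a TD of $F$ of width $k$. Take a register with $d=3$ ports; if $T$ is a path, $d=2$ is allowed as well. By duplicating nodes, we may assume that $T$ has at least one edge and maximum degree at most $d$. We may also assume that every clause $c$ has its own edge $e(c)$, one of whose endpoints has all variables of $c$ in its bag. A path remains a path in this step. For each node $t$, let $e_0(t),\dots,e_{d-1}(t)$ list all edges at $t$, with repetitions if necessary.

Put $q=\lceil(k+1)/b\rceil\le k/b+1$. We give each variable a *slot* $(i,p)\in[q]\times[b]$ so that variables in a common bag have different slots. This can be done greedily, starting from any root. We call $i$ the *group* of the variable.

**Atoms.** For an edge $e=\{t,t'\}$, let $\chi(e)=\chi(t)\cup\chi(t')$. Each $x\in\chi(e)$ gets a *copy* $x_e$ and an atom $\hat x_e$. One copy of each variable $x$ is identified with $x$ itself. Each clause $c$ gets an atom $\mathit{sat}_c$. Each node $t$ and group $i$ get a fresh set $S_{t,i}$ of $m$ cells.

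**The Reduction.** The program $\Pi$ consists of three blocks.

**Block 1: Guessing Copies.** For every edge $e$ and every $x\in\chi(e)$, we add
$$x_e\leftarrow\neg\hat x_e,\qquad\hat x_e\leftarrow\neg x_e.$$

**Block 2: Synchronizing Copies.** For every node $t$ and group $i$, we add the register on the cells $S_{t,i}$, with fresh work atoms. If some $x\in\chi(t)$ has slot $(i,p)$, then input $p$ of port $j$ is the copy $x_{e_j(t)}$. Otherwise this input is fixed to false.

**Block 3: Checking Clauses.** For every clause $c$, we add
$$\mathit{sat}_c\leftarrow x_{e(c)}\ \ (x\in c),\qquad\mathit{sat}_c\leftarrow\neg x_{e(c)}\ \ (\neg x\in c),\qquad\leftarrow\neg\mathit{sat}_c.$$

**Lemma 1 (Correctness and Width).** *Let the register have SCC size at most $\ell$ and workspace $u$. Then $\Pi$ faithfully encodes $F$, has SCC size at most $\ell$, and has a TD of width at most*
$$\frac mb\,k+2m+4b+u .$$
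*This TD is a path decomposition if $T$ is a path. The program and the TD are computable in time polynomial in the sizes of $F$, $(T,\chi)$ and the register.*

*Proof.* The answer sets of Block 1 correspond to the assignments of the copies. Fix one of them and apply the splitting theorem. The remaining program falls into disjoint parts, one for each register and one for each clause.

By Definition 2, the register on $S_{t,i}$ has an answer set exactly if, for every $x\in\chi(t)$ of group $i$, the copies $x_e$ agree over all edges $e$ at $t$. The edges carrying a copy of $x$ are those that touch the subtree of nodes containing $x$. Thus all registers accept exactly if all copies of each variable agree. In that case Block 3 accepts exactly if the common assignment satisfies $F$. Each accepting part has a unique answer set, so the encoding is faithful.

In the dependency graph, copies have no incoming arcs and clause atoms have no outgoing arcs. Work atoms lie on no cycle. An arc leaving a cell ends in a cell of the same register. Hence the SCC size is at most $\ell$.

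For the TD, give node $t$ the bag $\bigcup_iS_{t,i}$. Replace each edge $e=\{t,t'\}$ by a path from $t$ to $t'$ consisting of $q$ consecutive *phases*. Every bag of phase $i$ contains

- the cells $S_{t',1},\dots,S_{t',i}$ and $S_{t,i},\dots,S_{t,q}$;
- the atoms $x_e,\hat x_e$ for the at most $2b$ variables $x\in\chi(e)$ of group $i$;
- the atom $\mathit{sat}_c$, if $e=e(c)$.

In addition, phase $i$ runs through the work-atom decompositions of those ports of $S_{t,i}$ and $S_{t',i}$ that are attached to $e$, one port after another. If there are no work atoms, the phase has a single bag.

The work atoms of a rule form a clique, so every rule lies in a bag. The occurrences of each atom are connected. In particular, the cells $S_{t,i}$ occur at $t$ and on an initial segment of each path leaving $t$. A bag has at most $(q+1)m+4b+1+u$ atoms, which gives the bound. ∎

### 3.2 Two Constructions of Registers

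It remains to make $b/m$ large. Our first register has size polynomial in $\ell$, so $\ell$ may grow with the input.

**Lemma 2 (Permutation Register).** *For $\ell\ge64$, one can construct in time polynomial in $\ell$ a register with three ports, SCC size at most $\ell$, workspace $2\ell$, and*
$$m\le\ell,\qquad m(\log\ell-5)\le b\le\ell\log\ell .$$

*Proof.* Let $h=\lfloor\ell/3\rfloor\ge\ell/4$. The cells are $a_{j,p}$ with *class* $j\in\{0,1,2\}$ and $p\in[h]$. Write $\bar i$ for $i\bmod3$. An *arrangement* is a listing $\pi(0),\dots,\pi(3h-1)$ of all cells in which $\pi(i)$ has class $\bar i$. Let $R_j(\pi)$ consist of the constraints $\leftarrow\neg a$ for all cells $a$, and the rules
$$\pi(i)\leftarrow\pi(i-1),\pi(i-2),\pi(i-3)\qquad\text{for }\bar i=j,\tag{1}$$
where negative positions are omitted.

*Agreement.* We claim that $\bigcup_jR_j(\pi_j)$ has an answer set exactly if $\pi_0=\pi_1=\pi_2$. If the arrangements are equal, they give a derivation of all cells.

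Conversely, take a derivation of all cells and put $\rho(i)=\pi_{\bar i}(i)$. Then $\rho$ is an arrangement, and every cell is the head of exactly one rule. Induction along (1) shows that $\rho(i)$ is derived after all of $\pi_{\bar i}(0),\dots,\pi_{\bar i}(i-1)$. So $\rho(i)$ has at least $i$ predecessors in the derivation. The numbers of predecessors sum to $0+1+\dots+(3h-1)$, so it has exactly $i$. Thus $\rho$ is the derivation order, and whenever $\bar i=j$,
$$\pi_j(i)=\rho(i),\qquad\{\pi_j(0),\dots,\pi_j(i-1)\}=\{\rho(0),\dots,\rho(i-1)\}.$$
It follows that $\pi_j$ and $\rho$ use the same set of cells on every maximal interval of positions of class other than $j$. Such an interval has at most two positions, and their classes differ. Hence $\pi_j=\rho$ for all $j$.

*Values.* We read an input value as a list of numbers $v_{j,n}\in[2^{\lfloor\log n\rfloor}]$, for $j\in\{0,1,2\}$ and $n\in[h]$. Each number takes $\lfloor\log n\rfloor$ bits. Thus $b\le\ell\log\ell$ and
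$$b=3\sum_{n=1}^h\lfloor\log n\rfloor\ge3(\log h!-h)\ge3h(\log h-3)\ge m(\log\ell-5).$$
As in the Fisher–Yates shuffle, let $\tau_{j,n}$ exchange $n$ and $v_{j,n}$, and put $f_j=\tau_{j,h}\circ\dots\circ\tau_{j,1}$. Since $f_j(h)=v_{j,h}$, we can recover $\tau_{j,h}$ from $f_j$, and then the other factors by induction. Different values therefore give different arrangements
$$\pi_v(3(p-1)+j)=a_{j,f_j(p)}.$$

*Ports.* Each port computes $\pi_v$ with work atoms $\mathit{pos}_{i,n,p}$, where $0\le i<3h$, $0\le n\le h$ and $p\in[h]$. It has the rules
$$\mathit{pos}_{i,0,\lfloor i/3\rfloor+1}\leftarrow,\qquad\mathit{pos}_{i,n,\tau(p)}\leftarrow\mathit{pos}_{i,n-1,p},\ [v_{\bar i,n}=n'].\tag{2}$$
Here $n\ge1$, the number $n'$ ranges over the possible values of $v_{\bar i,n}$, and $\tau$ exchanges $n$ and $n'$. The bracket stands for the input literals expressing the equality. Thus $\mathit{pos}_{i,h,p}$ is true exactly if $\pi_v(i)=a_{\bar i,p}$.

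Port $j$ also has the constraints $\leftarrow\neg a$ for all cells $a$. Finally, for $\bar i=j$ and all $p_0,\dots,p_3\in[h]$ with $p_0\ne p_3$, it has the rule
$$a_{j,p_0}\leftarrow\mathit{pos}_{i,h,p_0},\ \bigl(a_{\overline{i-o},p_o},\ \mathit{pos}_{i-o,h,p_o}\bigr)_{1\le o\le\min(3,i)}.\tag{3}$$
These are $O(h^5)$ rules, and $Q_j(v)=R_j(\pi_v)$. Only cells lie on cycles.

For the workspace, take one bag for each pair $(i,n)$ with $n\ge1$, in lexicographic order. It contains $\mathit{pos}_{i,n-1,p}$, $\mathit{pos}_{i,n,p}$ and $\mathit{pos}_{i-o,h,p}$, for all $p$ and $1\le o\le\min(3,i)$. This is a path decomposition with at most $5h\le2\ell$ atoms per bag. ∎

For fixed $\ell$, the loss of five bits per cell matters, and we use all chains instead. For a chain $C=(X_0,\dots,X_r)$ over $S$, define the program
$$P(C)=\{a\leftarrow X_{i-1}\mid i\text{ even},\,a\in L_i\}\ \cup\ \{\leftarrow\neg a\mid a\in X_r\}\ \cup\ \{\leftarrow a\mid a\in S\setminus X_r\}.$$
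Fix $d\in\{2,3\}$ and let $|S|=s$. Let $\Phi_{d,s}$ be the set of tuples of views $(C_0,\dots,C_{d-1})$ of $d$-schedules over $S$.

We describe a chain by an integer vector $\varphi(C)$, indexed by the atoms and the unordered pairs of atoms.

- The entry of an atom is $d-1$ if it is own, $-1$ if it is foreign, and $0$ otherwise.
- The entry of a pair of an own and a foreign atom is $+1$ if the own atom is in the earlier layer, and $-1$ otherwise. All other pairs have entry $0$.

This vector determines the chain. Let $\varphi_1(C)$ be the sum of its atom entries and $\varphi_2(C)$ the sum of its pair entries.

**Lemma 3 (Errors Are One-Sided).** *Let $C_0,\dots,C_{d-1}$ be chains over $S$, and let $P=\bigcup_jP(C_j)$.*

1. *If $(C_j)_j\in\Phi_{d,s}$, then $P$ has an answer set and $\sum_j\varphi(C_j)=0$.*
2. *If $P$ has an answer set, then $\sum_j\varphi_1(C_j)\ge0$. If this sum is zero, then $\sum_j\varphi_2(C_j)\ge0$. If both sums are zero, then $(C_j)_j\in\Phi_{d,s}$.*

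*Proof.* (1) The schedule is a derivation of its set of atoms, and this set is a model of $P$. Each of its atoms contributes $d-1$ once and $-1$ exactly $d-1$ times. A pair of its atoms with different owners contributes $+1$ for the owner of the earlier atom and $-1$ for the other owner. All remaining entries are zero.

(2) The constraints force every top to equal the answer set $M$. An atom $a\in M$ is own in some number $n_a\ge1$ of the chains. Its entries sum to $d(n_a-1)\ge0$, which proves the first inequality.

If equality holds, each atom of $M$ has one owner and is the head of one rule. A derivation of $M$ then gives a schedule. Suppose that $a$ precedes $a'$ in this schedule and that their owners $j$ and $j'$ differ. The chain $C_j$ must put $a$ before $a'$, since otherwise $a'$ occurs in the body of the only rule for $a$. So $C_j$ contributes $+1$ to this pair. The entries of the pair therefore have a nonnegative sum, which is zero exactly if $C_{j'}$ also puts $a$ before $a'$. Other pairs contribute nothing, and the second inequality follows.

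If equality holds there too, each $C_j$ has the same vector as the view of party $j$. Hence it equals that view. ∎

One-sided errors can be removed by keeping the totals constant, as in codes for asymmetric channels (cf. Berger 1961).

**Lemma 4 (Chain Registers).** *For every $\ell\ge1$ and $\varepsilon>0$, there are registers of SCC size at most $\ell$, without work atoms, that have*

- *two ports and $m/b\le(1+\varepsilon)/\log\beta_\ell$;*
- *three ports and $m/b\le(1+\varepsilon)/\log\gamma_\ell$.*

*Proof.* We first find a large induced matching $D$ in $\Phi_{d,s}^g$.

For $d=2$, take $s=\ell$. Every chain is the view of party 0 in some 2-schedule, and the two views determine each other by exchanging own and foreign atoms. So $D=\Phi_{2,s}^g$ is itself an induced matching, of size $\beta_\ell^{gs}$.

For $d=3$, take $s\le\ell$ with $\eta_s=s\log\gamma_\ell$. Choose an integer linear form that is injective on the finitely many vectors $\varphi(C)$. By Lemma 3(1), composing it with $\varphi$ gives maps as required in Proposition 1. Take a distribution attaining $\eta_s$, and add one uniformly random residue modulo 3 to all owners. By concavity of entropy, each view now has entropy at least $\eta_s$. Proposition 1 yields $|D|\ge\gamma_\ell^{gs}\,2^{-o(g)}$.

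An element of $D$ is a family of chains $C_{j,i}$, where $j<d$ and $i\in[g]$. Classify the elements by the $2d$ totals $\sum_i\varphi_1(C_{j,i})$ and $\sum_i\varphi_2(C_{j,i})$. For fixed $s$ there are $O(g^{2d})$ classes. Let $D'$ be a largest class and put $b=\lfloor\log|D'|\rfloor$. Assign distinct elements $(C^v_{j,i})_{j,i}$ of $D'$ to the values $v\in\{0,1\}^b$.

The cells are $g$ disjoint copies of $S$. For every $v$ and $i$, port $j$ contains $P(C^v_{j,i})$ on the $i$-th copy, with the input literals describing $v$ added to each body. Every cycle stays within one copy. Equal values are accepted by Lemma 3(1), and the answer set is unique.

Now suppose that $v_0,\dots,v_{d-1}$ are accepted. The totals of each party are constant on $D'$, so Lemma 3(1) gives
$$\sum_i\sum_j\varphi_1(C^{v_j}_{j,i})=\sum_i\sum_j\varphi_2(C^{v_j}_{j,i})=0 .$$
By Lemma 3(2), the inner sums for $\varphi_1$ are nonnegative, so they all vanish. The same argument then applies to $\varphi_2$. Thus the mixed tuple lies in $\Phi_{d,s}^g$. Since $D$ is an induced matching, the values are equal.

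Finally, $m=gs$ and $b\ge\log|D|-O(\log g)$. A sufficiently large $g$ gives the stated ratios. ∎

### 3.3 Guarantees and Optimality of the Reduction

We can now state the main result.

**Theorem 1 (Treewidth Decrease).** *Given a formula $F$ with a TD of width $k$, one can compute in polynomial time a faithful encoding of $F$ with SCC size at most $\ell$, together with a TD of width at most*

1. *$\dfrac{k}{\log\ell-5}+5\ell\log\ell$, where $\ell\ge64$ is part of the input and given in unary;*
2. *$(1+\varepsilon)\dfrac{k}{\log\gamma_\ell}+O(1)$, for fixed $\ell\ge1$ and $\varepsilon>0$;*
3. *$(1+\varepsilon)\dfrac{k}{\log\beta_\ell}+O(1)$, for fixed $\ell\ge1$ and $\varepsilon>0$, if the given TD is a path decomposition.*

*In all cases, path decompositions are mapped to path decompositions.*

*Proof.* For (1), apply Lemma 1 with the register of Lemma 2. The additive term is at most $4\ell+4\ell\log\ell\le5\ell\log\ell$. For (2) and (3), use the registers of Lemma 4, which depend only on $\ell$ and $\varepsilon$. ∎

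Taking $\ell=\lfloor k/\log^3k\rfloor$ in (1) gives the following bound.

**Corollary 1.** *Given a formula with a TD of sufficiently large width $k$, one can compute in polynomial time a faithful encoding with SCC size at most $k/\log^3k$ and treewidth at most*
$$\Bigl(1+O\Bigl(\frac{\log\log k}{\log k}\Bigr)\Bigr)\frac{k}{\log k}.$$

The leading constants in Corollary 1 and in Theorem 1(2) and (3) are optimal. This remains true for encodings that are arbitrarily large and not faithful. It also remains true if only the tightness width is bounded.

**Theorem 2 (The Constants Are Optimal).** *For every $k\ge3$, there are a formula $F_k^{\mathrm{path}}$ of pathwidth at most $k$ and a formula $F_k^{\mathrm{tree}}$ of treewidth at most $k$ with the following properties. Let $\Pi$ have a TD of width $w$ and tightness width at most $\ell$.*

1. *If $\Pi$ encodes $F_k^{\mathrm{path}}$, then $w+1\ge(k-2)/\log\beta_\ell$.*
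2. *If $\Pi$ encodes $F_k^{\mathrm{tree}}$, then $w+1\ge(k-4)/\log\gamma_\ell$.*

*In particular, every encoding of $F_k^{\mathrm{path}}$ has treewidth at least $(1-o(1))\,k/\log k$.*

The proof is in Appendix A. Since $\gamma_\ell<\beta_\ell$, branching strictly limits the possible decrease for every fixed SCC size.

## 4 Consequences for the Hardness of ASP

In this section we sometimes *pad* a program by a constraint whose positive body consists of $w+1$ fresh atoms. This leaves the answer sets unchanged. If the program had a TD of width at most $w$, its treewidth becomes exactly $w$.

### 4.1 How Large Must SCCs Be for Hardness?

Hecher (2023) states his lower bounds for SCC size $2^{O(w\log w)}$, and for SCC size $2^{O(w\log\iota)}$ in the case of tightness width $\iota$. Much smaller SCCs suffice.

**Theorem 3 (LB Small SCCs).** *Let $\ell$ be an integer function, computable in time polynomial in $w$, with $2\le\ell(w)\le w$ and $\ell(w+1)\le2\ell(w)$ for all large $w$. Consider programs $\Pi$ of treewidth $w$ and SCC size at most $\ell(w)$. Under ETH,*

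1. *consistency cannot be decided in time $2^{o(w\log\ell(w))}\cdot\mathrm{poly}$;*
2. *given $A\subseteq\mathrm{at}(\Pi)$, the number of sets $M\cap A$ with $M$ an answer set cannot be computed in time $2^{2^{o(w\log\ell(w))}}\cdot\mathrm{poly}$.*

*Proof.* Put $\kappa(w)=w\log\ell(w)/36$. Given a formula with a TD of large width $k$, let $w$ be least with $\kappa(w)\ge k$. Then $\kappa(w)\le4\kappa(w-1)<4k$. Let $\ell'=\min(\ell(w),\lfloor\sqrt w\rfloor)$.

If $\ell'\ge64$, then $\log\ell'-5\ge\frac16\log\ell'\ge\frac1{18}\log\ell(w)$. Both terms of Theorem 1(1), applied with $\ell'$, are then at most $w/2$. Otherwise $\ell(w)<64$, so $k\le w/6$, and the encoding of Example 1 has width at most $w$.

After padding, we have a faithful encoding of treewidth $w$ and SCC size at most $\ell(w)$, where $w\log\ell(w)=O(k)$. Applying this to 3-CNF formulas with a single bag proves (1).

Under ETH, projected model counting for formulas of treewidth $k$ cannot be done in time $2^{2^{o(k)}}\cdot\mathrm{poly}$ (Fichte et al. 2018). A TD of width $O(k)$ can be found in time $2^{O(k)}\cdot\mathrm{poly}$ (Bodlaender et al. 2016). Encodings preserve projected counts, so (2) follows. ∎

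Taking $\ell(w)=\lfloor w^\delta\rfloor$ for any rational $0<\delta\le1$ gives the full exponent $w\log w$. Taking $\ell=\iota$ shows that the bound $2^{O(w\log\iota)}$ of Fandinno and Hecher (2021) is optimal under ETH even if every entire SCC has at most $\iota$ atoms.

### 4.2 SETH-Tight Bounds for Every SCC Size

Because Theorem 1 keeps track of constants, it also yields exact running times.

**Theorem 4 (LB Exact Base).** *Assume the pw-SETH, and consider programs given with a path decomposition of width $w$.*

1. *For fixed $\ell\ge1$ and $0<\varepsilon<1$, consistency for SCC size at most $\ell$ cannot be decided in time $(\beta_\ell-\varepsilon)^w\cdot\mathrm{poly}$.*
2. *For fixed rationals $0<\varepsilon<\delta\le1$, consistency for SCC size at most $w^\delta$ cannot be decided in time $w^{(\delta-\varepsilon)w}\cdot\mathrm{poly}$.*

*Proof.* Take a 3-CNF formula with a path decomposition of width $k$. We may assume that $k$ is large.

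(1) Choose $\varepsilon'>0$ such that $\lambda=(1+\varepsilon')\log(\beta_\ell-\varepsilon)/\log\beta_\ell<1$. By Theorem 1(3), the assumed algorithm would decide the formula in time $2^{\lambda k}\cdot\mathrm{poly}$.

(2) Apply Theorem 1(1) with $\ell=\lfloor(k/\log^3k)^\delta\rfloor$, and pad to the stated width bound, rounded up. This gives $w=(1+o(1))\,k/(\delta\log k)$, so $\ell\le w^\delta$ and $w\le k$. The assumed algorithm would decide the formula in time $2^{(1-\varepsilon/\delta+o(1))k}\cdot\mathrm{poly}$. ∎

A dynamic program over chains, given in Appendix B, matches both bounds on arbitrary TDs.

**Proposition 2 (Matching Algorithm).** *Given a program with a TD of width $w$ and tightness width $\iota$, consistency can be decided in time $\beta_\iota^{\,w}\cdot\mathrm{poly}$.*

Under the pw-SETH, the optimal base is therefore $3$ without positive cycles, $\sqrt{11}$ for SCC size two, and $\sqrt[3]{51}$ for SCC size three. For SCC size $w^\delta$, Observation 1 gives the matching time $w^{(\delta+o(1))w}\cdot\mathrm{poly}$.

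Proposition 2 also limits reductions that preserve only satisfiability. Suppose that such a reduction runs in time $2^{o(k)}\cdot\mathrm{poly}$ and outputs a TD, and fix $\varepsilon>0$. Width $(1-\varepsilon)k/\log k$ would refute the pw-SETH. So would width $(1-\varepsilon)k/\log\beta_\ell$ with SCC size $\ell$.

## 5 Discussion and Conclusion

The decrease of treewidth from SAT to normal ASP needs neither exponential time nor large SCCs. Asymptotically, an atom in an SCC of size $\ell$ can carry $\log\beta_\ell$ bits along a path and $\log\gamma_\ell$ bits through a branching node. Our reduction attains both rates, and no encoding exceeds them in the worst case. Under the pw-SETH, the first rate also determines the optimal running time for consistency.

The optimality of $\gamma_\ell$ is proved for encodings only. A reduction that preserves just satisfiability might achieve a rate between $\log\gamma_\ell$ and $\log\beta_\ell$ on trees. We also know no general closed form for $\gamma_\ell$. Finally, our additive constants are large, and it is open whether small registers can help solvers in practice.

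## Appendix A: Proof of Optimality

Let $\Pi$ have a TD $(T,\chi)$ of width $w$, tightness width at most $\ell$ and maximum degree three. Fix a node $t$. Let $T_0,T_1,T_2$ be the components of $T-t$, some of which may be empty. Let $A_j$ be the union of $\chi(t)$ and the bags in $T_j$. Any two of these sets intersect in $\chi(t)$. Assign each rule $r$ to a party $j$ with $\mathrm{at}(r)\subseteq A_j$.

Fix a derivation for each answer set $M$. The owner of an atom in $M\cap\chi(t)$ is the party of its proving rule. For every SCC $K$ meeting $\chi(t)$, this gives a 3-schedule over $K\cap\chi(t)$. Let $\mathrm{view}_j(M)$ be the tuple of the views of party $j$ in these schedules.

**Lemma 5 (Exchange).** *If two answer sets satisfy $\mathrm{view}_j(M)=\mathrm{view}_j(M')$, then some answer set agrees with $M$ on $A_j$ and with $M'$ on both other sets $A_{j'}$.*

*Proof.* Equal views imply $M\cap\chi(t)=M'\cap\chi(t)$. So $M''=(M\cap A_j)\cup(M'\setminus A_j)$ has the required agreements and is a model.

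Call $a\in M''$ *left* if $a\in A_j\setminus\chi(t)$, or if $a\in\chi(t)$ is owned by $j$. The latter condition is the same for $M$ and $M'$. Call the other atoms of $M''$ *right*. Give each left atom its proving rule from $M$, which belongs to party $j$. Give each right atom its proving rule from $M'$, which belongs to another party. The bodies of all these rules are true in $M''$. It suffices to show that their dependency graph is acyclic.

Suppose that it has a cycle. The cycle lies in one SCC $K$ of $\Pi$. It contains both left and right atoms, since each of the two derivations is acyclic. Cut it into maximal runs of left atoms and of right atoms. The last atom of each run occurs both in a rule of party $j$ and in a rule of another party. It therefore lies in $K\cap\chi(t)$.

Consider the last atoms $a,a'$ of two consecutive runs. All arcs from $a$ to $a'$ come from the same derivation, so $a$ precedes $a'$ in that derivation. Exactly one of the two atoms is owned by $j$. Thus $a$ lies in a strictly earlier layer than $a'$ in the common view. This cannot hold all the way around the cycle. ∎

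**Lemma 6 (Capacity of a Bag).** *Consider $N$ answer sets. If their views are pairwise distinct for one party, then $N\le\beta_\ell^{w+1}$. If this holds for each of the three parties, then $N\le\gamma_\ell^{w+1}$.*

*Proof.* Let $s_K=|K\cap\chi(t)|\le\ell$ for the SCCs $K$ meeting the bag. By Observation 1, one party has at most $\prod_KN_{s_K}\le\beta_\ell^{w+1}$ views.

For the second claim, choose one of the answer sets uniformly at random. For each $j$, we have $\log N=H(\mathrm{view}_j)$, which is at most the sum of the entropies of its components. Averaging over $j$ gives
$$\log N\le\sum_K\eta_{s_K}\le(w+1)\log\gamma_\ell.\qquad∎$$

*Proof of Theorem 2.*

**The formulas.** Let $E_n$ have variables $x=(x_1,\dots,x_n)$ and $y_a$ for $a\in\mathbb F_2^n$. Its clauses express $y_a=\langle a,x\rangle$ for all $a$. The bags $\{x_1,\dots,x_n,y_a\}$ form a path decomposition of width $n$. Put $F_k^{\mathrm{path}}=E_k$.

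For $F_k^{\mathrm{tree}}$, put $n=k-1$. Let $Z$ be the tree consisting of a center and three *legs* of two vertices each. For every vertex $z$ of $Z$, take a copy of $E_n$ on variables $x^z,y^z_a$. For every edge $\{z,z'\}$ of $Z$, add a *switch* variable. Add clauses saying, for each $i$, that $x_i^z=x_i^{z'}$ if the switch is true.

To decompose this formula, give $z$ the bag $x^z$ and attach the bags $x^z\cup\{y_a^z\}$ to it. Subdivide each edge $\{z,z'\}$ by $n$ bags, the $i$-th of which contains the switch, $x^{z'}_1,\dots,x^{z'}_i$ and $x^z_i,\dots,x^z_n$. The width is $n+1=k$.

We treat $F_k^{\mathrm{path}}$ as the case of a single copy $z$ with $n=k$.

**Balanced edges.** Let $\Pi$ encode one of the two formulas. By adding and duplicating nodes, we may assume that its TD has maximum degree three and that each $y^z_a$ has a designated leaf of its own whose bag contains it. This increases neither the width nor the tightness width.

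For each $z$, some edge $e_z$ of $T$ has at least a third of the $2^n$ designated leaves of copy $z$ on either side. Otherwise, orient every edge away from its side with fewer than a third. A sink cannot be a designated leaf, and its at most three branches contain fewer than $2^n$ of these leaves in total, which is impossible.

The *span* of a side of $e_z$ is the subspace generated by the indices $a$ of the leaves for $y_a^z$ on that side. It has more than $2^{n-2}$ elements, so its codimension is at most one.

**Distinguishing answer sets.** Fix a node $t$, a party $j$, and values of the switches that force $x^z=x^{z'}$. We allow $z=z'$. Suppose that a side of $e_z$ lies in $T_j$ and that a side of $e_{z'}$ lies outside $T_j$. Let $U$ be a subspace contained in the spans of both sides. We claim:

> $(*)$ If two answer sets with these switch values have the same view for party $j$, then their values $\xi,\xi'$ of $x^z$ induce the same linear form on $U$.

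Indeed, Lemma 5 gives an answer set with the same switch values. Since $\Pi$ is an encoding, $x^z$ and $x^{z'}$ have a common value $\xi''$ in it. The $y$-variables show that $\langle a,\xi''\rangle=\langle a,\xi\rangle$ on the first span and $\langle a,\xi''\rangle=\langle a,\xi'\rangle$ on the second. This proves $(*)$. Note that the vectors $\xi$ induce exactly $2^{\dim U}$ different forms on $U$.

**The path formula.** Let $t$ be an endpoint of $e_z$, and let $T_0$ be the side of $e_z$ not containing $t$. The spans of the two sides intersect in a space $U$ of dimension at least $k-2$. Choose one answer set for each linear form on $U$. By $(*)$, their views for party 0 are distinct. Lemma 6 gives $2^{k-2}\le\beta_\ell^{w+1}$, which is claim (1).

Every TD of width $w$ has tightness width at most $w+1$. By Observation 1, every encoding thus satisfies $(w+1)\log(w+3)\ge k-2$. This proves the last statement of the theorem.

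**The tree formula.** We distinguish two cases.

*Case 1: The edges $e_z$ do not lie on one path of $T$.* The smallest subtree containing them has a node $t$ of degree three. Each component $T_j$ then contains a whole side of some edge $e_{z_j}$. The spans of these three sides intersect in a space $U$ of dimension at least $n-3$.

Set all switches to true, and choose one answer set for each linear form on $U$. By $(*)$, their views are distinct for every party. Lemma 6 gives $(w+1)\log\gamma_\ell\ge n-3=k-4$.

*Case 2: The edges $e_z$ lie on one path of $T$.* Order the vertices of $Z$ by the positions of their edges on this path, breaking ties arbitrarily. Let $z_1$ be the first vertex and $z_2$ the last. The path between them in $Z$ misses one leg. Let $z_3$ and $z_4$ be the vertices of that leg, in our order. One side of $e_{z_3}$ contains a side of $e_{z_1}$. The other side contains a side of $e_{z_2}$ and a side of $e_{z_4}$. Call the first of them $T_0$, and let $t$ be the endpoint of $e_{z_3}$ outside it.

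Set exactly the switches on the path from $z_1$ to $z_2$ and on the edge $\{z_3,z_4\}$ to true. The values $x^{z_1}=x^{z_2}$ and $x^{z_3}=x^{z_4}$ can now be chosen independently. Statement $(*)$ applies to both pairs, each time with a subspace of dimension at least $n-2$. So there are $2^{2(n-2)}$ answer sets with distinct views for party 0. Lemma 6 and Observation 1 give
$$(w+1)\log\gamma_\ell\ge\tfrac23(w+1)\log\beta_\ell\ge\tfrac43(n-2)\ge k-4.\qquad∎$$

## Appendix B: Remaining Proofs

*Proof of Observation 1.* The $j^s$ maps from $[s]$ to $[j]$ correspond to the weakly increasing sequences of $j-1$ subsets of $[s]$. A chain with $r+1$ members underlies $\binom{j-2}{r}$ such sequences, and $\sum_{j\ge2}2^{1-j}\binom{j-2}{r}=1$. Therefore
$$N_s=\sum_{j\ge2}2^{1-j}j^s .$$
The weights $2^{1-j}$ sum to one. So $\beta_s$ is a power mean and is nondecreasing in $s$.

Maximal chains give $N_\ell\ge\ell!\ge(\ell/e)^\ell$. A chain is determined by stating, for each atom, its layer or that it lies outside the top. Hence $N_\ell\le(\ell+2)^\ell$.

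Choose the view of party 0 uniformly among the chains over $\ell$ atoms, and let party 1 own all its foreign atoms. Then two of the three views are uniform. Thus $\eta_\ell\ge\frac23\log N_\ell$ and $\gamma_\ell\ge\beta_\ell^{2/3}$.

We have $\eta_s\le\log N_s$, and equality would make all three views uniform. Exchanging own and foreign atoms is a bijection on chains. So each party would own, in expectation, half of the atoms in the schedule. The expected length of the schedule would be positive, so this is impossible. Hence $2^{\eta_s/s}<\beta_s\le\beta_\ell$ for all $s\le\ell$.

Finally, let $s=1$, and let $H_2$ be the binary entropy function. Suppose that the schedule is nonempty with probability $p$, and that its atom then has owner $j$ with probability $p_j$. The view of party $j$ has entropy $H_2(p)+pH_2(p_j)$. By concavity, the average is largest when every $p_j$ equals $1/3$. Maximizing over $p$ gives
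$$\eta_1=\log\bigl(1+2^{H_2(1/3)}\bigr)=\log\bigl(1+3\cdot2^{-2/3}\bigr).\qquad∎$$

*Proof of Proposition 2.* We use a signed count of chains, as in the formula of Hall (1936) for the Möbius function.

A *system* $C$ over a set $A$ of atoms consists of a chain $C_K$ over $A\cap K$ for every SCC $K$. Its top is the union of their tops. Its sign is $\mathrm{sgn}(C)=\prod_K(-1)^{|C_K|-1}$, where $|C_K|$ counts the members of the chain. The restriction $C|_{A'}$ intersects all members with $A'$ and removes repetitions.

Let $r$ be a rule over $A$. If its body is false in the top of $C$, then $C$ *respects* $r$. If its body is true, then $C$ respects $r$ exactly if $r$ has a head $a$, say in the SCC $K$, and every member of $C_K$ containing $B_r^+\cap K$ also contains $a$. This condition depends only on $C|_{\mathrm{at}(r)}$. It implies that the top satisfies $r$.

**Claim 1.** *The signs of the systems over $\mathrm{at}(\Pi)$ that respect all rules sum to the number of answer sets.*

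Fix a model $M$. Call $X\subseteq M\cap K$ *closed* if it contains the head of every rule $r$ whose head is in $K$, whose body is true in $M$, and which satisfies $B_r^+\cap K\subseteq X$. The set $M\cap K$ is closed, and intersections of closed sets are closed.

The model $M$ is an answer set exactly if no $M\cap K$ has a proper closed subset. Indeed, given a derivation and a proper subset $X$, the first atom of $(M\cap K)\setminus X$ shows that $X$ is not closed. Conversely, let $M_0$ be the set of atoms derivable by the rules whose bodies are true in $M$. If $M_0\ne M$, take the topologically first SCC $K$ meeting $M\setminus M_0$. Then $M_0\cap K$ is a proper closed subset of $M\cap K$.

A system with top $M$ respects all rules exactly if all its members are closed. The sum of the signs of these systems is therefore a product over the SCCs. If $M\cap K$ has no proper closed subset, the factor for $K$ is one. Otherwise, inserting or deleting the least closed set pairs off chains of opposite signs, and the factor is zero. This proves the claim.

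**Claim 2.** *Let $C_1,C_2$ be systems over $A_1,A_2$ with the same restriction $C_0$ to $A_1\cap A_2$. The signs of their common extensions to $A_1\cup A_2$ sum to $\mathrm{sgn}(C_0)\,\mathrm{sgn}(C_1)\,\mathrm{sgn}(C_2)$.*

It suffices to consider a single SCC. Write a chain over $A$ as the ordered partition
$$(X_0\cup\{\bot\},\ L_1,\ \dots,\ L_r,\ (A\setminus X_r)\cup\{\top\}).$$
Its sign is $-1$ raised to the number of blocks. Restriction deletes atoms and then drops empty blocks.

A common extension must unite the blocks of $C_1$ and $C_2$ that correspond to the same block of $C_0$. Between two consecutive such blocks, suppose that $C_1$ has $p$ further blocks and $C_2$ has $q$. The extension interleaves these two sequences, and it may merge a block of one with a block of the other. Each merge changes the sign. The signed number of choices satisfies
$$\Delta(p,0)=\Delta(0,q)=1,\qquad\Delta(p,q)=\Delta(p-1,q)+\Delta(p,q-1)-\Delta(p-1,q-1),$$
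so it always equals one. An extension without such merges has $n_1+n_2-n_0$ blocks, where $n_i$ is the number of blocks of $C_i$. This proves the claim.

**The algorithm.** Root the TD, and assign each rule to a node whose bag contains it. Let $A_t$ be the union of the bags in the subtree of $t$. For a system $C$ over $\chi(t)$, let $f_t(C)$ be the sum of the signs of its extensions to $A_t$ that respect all rules assigned to this subtree. For a child $t'$ of $t$ and a system $C'$ over $\chi(t)\cap\chi(t')$, put
$$g_{t'}(C')=\mathrm{sgn}(C')\sum_Df_{t'}(D),$$
where $D$ ranges over the systems over $\chi(t')$ that restrict to $C'$.

If $C$ fails to respect a rule assigned to $t$, then $f_t(C)=0$. Otherwise, attach the sets $A_{t'}$ to $\chi(t)$ one at a time. Each time the intersection is $\chi(t)\cap\chi(t')$, so Claim 2 yields
$$f_t(C)=\mathrm{sgn}(C)\prod_{t'\text{ child of }t}g_{t'}\bigl(C|_{\chi(t)\cap\chi(t')}\bigr).$$
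By Claim 1, $\Pi$ is consistent exactly if the entries at the root have a nonzero sum.

Each table has at most $\beta_\iota^{w+1}\le(\iota+2)\beta_\iota^{\,w}$ entries. Each table $g_{t'}$ is computed in one pass over $f_{t'}$. If $\Pi$ has $n$ atoms, every entry has absolute value at most $(n+2)^n$ and hence polynomial length. The total time is $\beta_\iota^{\,w}\cdot\mathrm{poly}$. ∎
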